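\documentclass[twocolumn]{autart}
\usepackage[british]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\begin{frontmatter}

\title{The Price of a Global Threshold in Decentralized Periodic Event-Triggered Control of Uncoupled Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the asynchronous decentralized periodic event-triggered control (ADPETC) of Fu and Mazo \cite{fu}, the thresholds of all sensors are fixed multiples of one global variable. We determine what this costs for $n$ uncoupled scalar loops with the same sampled pole $a>1$. The disturbance bound and the dead zone of the performance output are Euclidean unit balls, and only sensor packets are counted. With the original sensors, a maximum packet length of $\frac12\log_2n+O(1)$ bits is necessary and sufficient for a finite $\ell_2$-gain. We then let the sensors clip their packets to $b$ bits, and study the least gain $\gamma^*$ over all controllers, threshold laws and weights. For $a<2$, $\ln(2+\gamma^*)$ has the order $1+\min\{(\ln n)/b,(\ln n)^{1/3}\}$, so the best gain with one-bit packets is $\exp\Theta((\ln n)^{1/3})$. For $a>2$, and $b$ above a constant depending on $a$, the order is $1+(\ln n)/b$, so a fixed packet length gives a gain polynomial in $n$. If each threshold can be adjusted separately, a packet length depending only on $a$ allows a gain polynomial in $\ln n$.
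\end{abstract}
\end{frontmatter}

\section{Introduction}

A wireless protocol reserves a field of fixed size for each measurement. The designer of a networked controller therefore needs to know how long a packet can become, and whether that length must grow when more sensors join the network.

In \cite{mazo}, Mazo and Cao let each sensor trigger on its own error, with thresholds that are fixed fractions of a global one. As the errors are monitored continuously, one bit per event is enough. In \cite{fu}, Fu and Mazo combine this architecture with the periodic checking of \cite{heemels}. An error can now cross many thresholds between two samples, and the sensor reports how many. They bound the $\mathcal{L}_2$-gain to an output with a dead zone, and they bound the reported integer \cite[Proposition 8]{fu}. The latter bound contains the inverse of the smallest threshold weight, which is at least $\sqrt n$ for $n$ sensors.

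Known limits do not say whether such growth is needed. The data-rate theorem \cite{tatikonda} asks for a number of bits per unstable mode that does not depend on $n$. In \cite{martins}, Martins shows that finite alphabets rule out a finite gain without a dead zone, and that a finite gain requires logarithmic precision. In \cite{malik}, Malik, Kostina and Hassibi bound the rate for $H_\infty$ control with an uncertain initial state. On the constructive side, quantizers that saturate and zoom out give input-to-state stability with one encoder \cite{liberzon,sharon,zamani}, and in \cite{abdelrahim} each of several sensors has its own dynamic quantizer. We know of no earlier lower bound on the cost of sharing a threshold, and of no matching construction.

We obtain both for $n$ identical uncoupled scalar loops, where the loops have nothing in common but the threshold. We first show that the factor $\sqrt n$ in \cite{fu} cannot be removed by any controller or threshold law. Shorter packets become possible if the sensors clip the reported integer. Our main result, Theorem \ref{thm:main}, gives the logarithm of the best gain up to constant factors. It covers every packet length when the sampled pole is below $2$, and every length above a constant when the pole exceeds $2$. A gain independent of $n$ still needs of the order of $\ln n$ bits. For a fixed packet length, the best gain is $\exp\Theta((\ln n)^{1/3})$ in the first case and a power of $n$ in the second.

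The cube root can be explained as follows. A unit disturbance may have size $s^{-1/2}$ on $s$ loops, for any $s\le n$. To achieve a gain $\gamma$, the controller must find the size in every loop within $T\approx\ln\gamma$ samples. The global threshold puts $T$ marks on the range of sizes. From each mark the controller can search upwards, in all loops at once, by displacing the states and reading signs. It can afford to overshoot by a factor of about $\gamma$ per sample. On a logarithmic scale this covers a range $T\cdot T\cdot\ln\gamma$, which has to reach $\ln\sqrt n$.

\section{Preliminaries and problem definition}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm of a sequence. Superscripts $i$ index components. The constants $C$, and those implied by $O$, $\Theta$ and $\asymp$, depend only on the pole $a$.

Let $a>1$ and $n\ge2$. The sampled plant is
\begin{equation}\label{eq:plant}
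x_{k+1}=ax_k+v_k+w_k,\qquad x_0=0,
\end{equation}
with state $x_k$, input $v_k$ and disturbance $w_k$ in $\mathbb{R}^n$. Sensor $i$ measures $x^i_k$ and stores a value $\hat y^i_k$, with $\hat y_{-1}=0$. Its threshold is $\theta_i\eta_k$, where $\theta_i>0$ is a fixed weight and $\eta_k>0$ is the global threshold. It computes
\begin{equation}\label{eq:sensor}
\begin{aligned}
m^i_k&=q_N\Big(\frac{x^i_k-\hat y^i_{k-1}}{\theta_i\eta_k}\Big),\\
\hat y^i_k&=\hat y^i_{k-1}+m^i_k\theta_i\eta_k,
\end{aligned}
\end{equation}
where $q_N(s):=\mathrm{sign}(s)\min\{N,\lfloor|s|\rfloor\}$, and it transmits $m^i_k$ if $m^i_k\ne0$. For $N=\infty$ this is the sensor of \cite[(5)--(7)]{fu}. For an integer $N\ge1$ the packets are clipped to $b:=\log_2(2N)$ bits. In both cases,
\begin{equation}\label{eq:between}
\hat y^i_k\text{ lies between }\hat y^i_{k-1}\text{ and }x^i_k.
\end{equation}

An \emph{implementation} consists of the weights and of arbitrary deterministic maps giving $\eta_k$ from $m_0,\dots,m_{k-1}$, and $v_k$ from $m_0,\dots,m_k$. The controller, threshold update and actuator quantization of \cite{fu} form a special case. We place no limit on the link to the actuators.

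Following \cite{fu}, the performance output vanishes near the origin: $z_k:=x_k$ if $|x_k|>1$, and $z_k:=0$ otherwise.

\begin{defn}
A disturbance is admissible if $\|w\|<\infty$ and $|w_k|\le1$ for all $k$. The gain of an implementation is the least $\gamma\in[0,\infty]$ such that $\|z\|\le\gamma\|w\|$ for all admissible $w$. We denote by $\gamma^*(n,N)$ the infimum of the gain over all implementations.
\end{defn}

\begin{prob}
Find the growth of $\gamma^*(n,N)$ in terms of the number of sensors and the packet length.
\end{prob}

A \emph{pulse} $\xi\in\mathbb{R}^n$ is the disturbance with $w_0=\xi$ and $w_k=0$ for $k\ge1$. We call $R\ge1$ a \emph{pulse bound} of an implementation if $|x_k|\le R$ for all $k$ and all pulses with $|\xi|\le1$. If the gain $\gamma$ is finite, then $\max\{1,\gamma\}$ is a pulse bound.

\section{Packet length and $\ell_2$-gain analysis}

All proofs are in the Appendix. We start with sensors that do not clip.

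\begin{prop}\label{prop:unclipped}
Let $N=\infty$. If an implementation has a finite gain, and $|m^i_k|\le\bar m$ for all $i$, $k$ and all admissible $w$, then $\bar m+1\ge\frac16\sqrt n\ln a$. Conversely, some implementation has gain at most $2$ with $\bar m\le6a\sqrt n$.
\end{prop}

From now on $N$ is finite. The first lower bound holds for every unstable pole.

\begin{lem}\label{lem:cube}
Let $R$ be a pulse bound of an implementation, and let $T\ge1$ be an integer with
\begin{equation*}
n\ge2(7N)^{2T}\big(5(T+1)^2R\big)^{2T(T+1)}.
\end{equation*}
Then $R\ge a^T/(4(T+1))$.
\end{lem}

A sensor whose threshold is far from the uncertainty in its loop delivers essentially one sign per sample. For $a>2$ this is too little, even if the size of the uncertainty is known, and a stronger bound results.

\begin{lem}\label{lem:power}
Let $a>2$, $\beta\in\,]1/a,1/2[$, and $P:=\lfloor2N/(1-2\beta)\rfloor+1$. Let $R$ be a pulse bound of an implementation, and let $T\ge1$ be an integer with $n\ge2P^{2T}$. Then $R\ge(a\beta)^T/(2\sqrt{T+1})$.
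\end{lem}

We next give two mechanisms that match these bounds. Both use equal weights and a periodic threshold sequence fixed in advance, so no threshold has to be broadcast. Both treat the loops separately. We therefore drop the index $i$, and ``threshold'' means $\theta_i\eta_k$.

\emph{Sweep mechanism.} Let $\bar a:=\max\{a,2\}$, $N_0:=24a^2\bar a^4$ and $N\ge2N_0$. Define
\begin{equation}\label{eq:sweep}
\mu:=\frac{24a^2}{N},\qquad J:=1+\Big\lceil\frac{\ln(N_0\sqrt n)}{\ln(N/N_0)}\Big\rceil.
\end{equation}
A sweep runs through the thresholds $D_j:=\bar a^{2J}\mu^j$, $j=0,\dots,J-1$, holding each for two samples. Sweeps are repeated for ever, and $v_k=-a\hat y_k$.

\begin{lem}\label{lem:sweep}
For $a>1$ and $N\ge2N_0$, the sweep mechanism has gain at most $72aJ\bar a^{2J}$.
\end{lem}

\emph{Search mechanism.} Let $a<2$. The parameters are an integer $T\ge1$ and a number $\delta_0\in\,]0,1]$. Put
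\begin{equation*}
K:=T^3,\quad S:=\Big\lceil\frac{4T+2}{\log_2(2/a)}\Big\rceil,\quad L:=1+3T+S.
\end{equation*}
Time is divided into frames $r=0,1,\dots$ of $L$ samples. Within a frame we count samples by $t=0,\dots,L-1$, and $t=L$ is the start of the next frame. Let $\xi$ be the state at $t=0$, and let $e_t:=\sum_{s=0}^{t-1}a^{-s-1}w_s$. For $t\ge1$, the state $x_t$ is $a^t(\xi+e_t)$ plus a term that the controller sets freely through $v_{t-1}$. Hence it can choose any number $c_t$ and arrange that
\begin{equation}\label{eq:query}
x_t-\hat y_{t-1}=a^t(\xi+e_t-c_t).
\end{equation}
This gives two kinds of query.
\begin{itemize}
\item A \emph{size test at $D$} uses $c_t=0$ and the threshold $a^tD$. A packet is sent if and only if $|\xi+e_t|\ge D$.
\item A \emph{comparison with $\sigma$} uses $c_t=\sigma-a^{-t}\delta_0$ and the threshold $\delta_0$. Then $m_t\ge1$ if and only if $\xi+e_t\ge\sigma$.
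\end{itemize}
The value $D$ is common to all loops, whereas $\sigma$ may differ between them. A frame has four stages.
\begin{enumerate}
\item At $t=0$, use the threshold $2^{(r\bmod K)}\delta_0$. This only serves to draw $\hat y$ back towards zero.
\item Make size tests at $2^{jT^2}\delta_0$, $j=1,\dots,T$. Let $\ell$ be the largest of these values that produced a packet, or $\ell=\delta_0$ if none did.
\item For $j=1,\dots,T$, compare with $\sigma_j:=2^{jT}\ell$ and with $-\sigma_j$. Stop when the answers are ``below $\sigma_j$'' and ``at least $-\sigma_j$'', or when $j=T$, and set $B:=\sigma_j$. Fill the rest of these $2T$ samples with comparisons with $0$.
\item Bisect $[-B,B]$ by $S$ comparisons. With $\hat\xi$ the midpoint of the final interval, make $x_L=a^L(\xi+e_L-\hat\xi)$.
\end{enumerate}
Stages 2 and 3 are a form of jump search \cite{shneiderman} on the exponent of $\xi$. Alternating magnitude tests with bisection is familiar from single loops, see \cite{kostina}.

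\begin{lem}\label{lem:search}
For $1<a<2$ and any $N\ge1$, $T$ and $\delta_0$ can be chosen so that the search mechanism has gain at most $\exp(C(\ln n)^{1/3})$.
\end{lem}

\begin{thm}\label{thm:main}
Consider (\ref{eq:plant}), (\ref{eq:sensor}) with $n\ge2$ and $b=\log_2(2N)$. If $1<a<2$ and $N\ge1$, then
\begin{equation}\label{eq:main1}
\ln(2+\gamma^*(n,N))\asymp1+\min\Big\{\frac{\ln n}{b},(\ln n)^{1/3}\Big\}.
\end{equation}
If $a>2$ and $N\ge48a^6$, then
\begin{equation}\label{eq:main2}
\ln(2+\gamma^*(n,N))\asymp1+\frac{\ln n}{b}.
\end{equation}
The lower bound in (\ref{eq:main1}) holds for all $a>1$, and the lower bound in (\ref{eq:main2}) holds for all $a>2$ and $N\ge1$.
\end{thm}

For $a>2$ and fixed $N\ge48a^6$, Lemmas \ref{lem:power} and \ref{lem:sweep} also give explicit exponents. As $n\to\infty$, every limit point of $\ln\gamma^*/\ln n$ lies between $\ln(a\beta)/(2\ln P)$ and $\ln a/\ln(N/N_0)$.

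\section{Practical considerations}

The growth rates in Theorem \ref{thm:main} for a fixed packet length are due to the sharing of the threshold. The same sensors do much better if the controller can address them one by one.

\begin{prop}\label{prop:local}
Let $a>1$ and $N\ge\lfloor a\rfloor$. Replace $\theta_i\eta_k$ in (\ref{eq:sensor}) by thresholds chosen separately for each sensor from its past packets. Then a gain of at most $(\ln2n)^C$ is achievable.
\end{prop}

A different quantizer does not have the same effect. Suppose that the decision levels of sensor $i$ are $\hat y^i_{k-1}+\lambda_l\theta_i\eta_k$, $l=1,\dots,p$, for arbitrary fixed real numbers $\lambda_l$, and that (\ref{eq:between}) holds. This includes logarithmic quantizers with $p$ levels. For fixed $a$ and $p$, every pulse bound still has $\ln(2R)$ at least of order $(\ln n)^{1/3}$; see the end of the proof of Lemma \ref{lem:cube}.

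The lower bounds of Theorem \ref{thm:main} use only a pulse bound, so they carry over to the continuous-time gain used in \cite{fu}. Indeed, (\ref{eq:plant}) is obtained by sampling $\dot x=\lambda x+\frac{\lambda}{a-1}(v+w)$ with period $h$ and held inputs, where $a=e^{\lambda h}$. On a sampling interval, $x(t)$ is a constant vector plus $e^{\lambda t}$ times another one. If $X$ is the maximum of $|x|$ there, then $|\dot x|\le2\lambda aX/(a-1)$. Thus $|x|>X/2$ on a subinterval whose length depends only on $\lambda$ and $h$. An $\mathcal{L}_2$-gain $\gamma$ therefore yields a pulse bound proportional to $1+\gamma$, with a factor depending only on $\lambda$ and $h$.

\section{Numerical example}

We trace stages 2 and 3 of the search for $T=3$, with no disturbance during the frame. In units of $\delta_0$, let three loops start at $\xi=10^2$, $10^4$ and $10^6$. The common size tests at $2^9$, $2^{18}$ and $2^{27}$ give $\ell=1$, $2^9$ and $2^{18}$. In the next six samples the threshold stays at $\delta_0$. The first loop is compared with $\pm2^3,\pm2^6,\pm2^9$, the second with $\pm2^{12},\pm2^{15}$, and the third with $\pm2^{21}$. The resulting values of $B$ exceed $\xi$ by factors of about $5.1$, $3.3$ and $2.1$.

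In general these stages take $3T$ samples to reach an accuracy $2^T$ over a range $2^{T^3}$, whereas a ladder of size tests alone takes $T^2$ samples. The advantage thus appears only over very wide ranges. Theorem \ref{thm:main} is likewise a statement about growth rates, and its constants have not been optimized.

\section{Conclusion and future work}

For identical uncoupled scalar loops, the factor $\sqrt n$ in the packet bound of \cite{fu} is necessary for the sensors used there. With clipping, a gain independent of $n$ still requires of the order of $\ln n$ bits. Shorter packets cost a gain whose logarithm has the order given in Theorem \ref{thm:main}, and this order changes at $a=2$. The exact order at $a=2$, the leading constants, and matching upper bounds for coupled plants or for a rate-limited actuator link remain open.

\section*{Appendix. Proofs}

Two facts are used repeatedly.

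\textbf{Fact A.} Suppose that for every admissible $w$ and every $i$ one has $|x^i_k|\le\frac1{2\sqrt n}+\zeta^i_k$, with $\|\zeta^i\|\le\Gamma\|w^i\|$. Then the gain is at most $2\Gamma$. Indeed, $|x_k|\le\frac12+|\zeta_k|$, so $|x_k|>1$ implies $|x_k|\le2|\zeta_k|$.

\textbf{Fact B.} Under a pulse $\xi$, at each time $t\ge1$ we have $x_t-\hat y_{t-1}=a^{t-1}(\xi-g_t)$, and so
\begin{equation*}
m^i_t=q_N\big((\xi^i-g^i_t)/d^i_t\big),\qquad d^i_t:=\theta_i\eta_ta^{1-t}.
\end{equation*}
Here $g_t$ and $d_t$ depend only on the packets before time $t$. Given those packets, $m^i_t$ is constant on every interval of values of $\xi^i$ that contains none of the \emph{levels} $g^i_t\pm ld^i_t$, $1\le l\le N$. If two pulses $\xi,\xi'$ in the unit ball give the same packets up to time $T$, their states at time $T+1$ differ by $a^T(\xi-\xi')$. Every pulse bound then satisfies
\begin{equation}\label{eq:two}
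2R\ge a^T|\xi-\xi'|.
\end{equation}

\textbf{Proof of Proposition \ref{prop:unclipped}}
Let $k\ge1$. Neither $\eta_k$ nor $\hat y_{k-1}$ depends on $w_{k-1}$. Replacing $w_{k-1}$ by plus or minus the $i$-th unit vector gives two values of $x^i_k$ at distance $2$. Both are within $(\bar m+1)\theta_i\eta_k$ of $\hat y^i_{k-1}$. Hence $\theta_i\eta_k\ge1/(\bar m+1)$ along every admissible trajectory.

Let $\Delta:=\hat y^i_k-\hat y^i_{k-1}$. By (\ref{eq:between}), $\Delta\hat y^i_k\le\Delta x^i_k$, and thus
\begin{equation*}
(\hat y^i_k)^2-(\hat y^i_{k-1})^2\le2\Delta x^i_k-\Delta^2\le2(x^i_k)^2-\tfrac12\Delta^2.
\end{equation*}
Let $\gamma$ be the gain. For a pulse in the unit ball, $\sum_{k=1}^T|x_k|^2\le T+\gamma^2$. Summing over $i$ and $1\le k\le T$, and using that the $m^i_k$ are integers, we get
\begin{equation*}
\sum|m^i_k|\le\sum|m^i_k|^2\le U:=4(\bar m+1)^2(T+\gamma^2).
\end{equation*}
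For any $s>0$, the number of such packet sequences is at most
\begin{equation*}
e^{sU}\Big(\sum_{m\in\mathbb{Z}}e^{-s|m|}\Big)^{nT}\le e^{sU+2nT/s}.
\end{equation*}
For $s=\sqrt{nT/U}$ this equals $\exp(3\sqrt{UnT})$. With $R=\max\{1,\gamma\}$, each sequence confines the pulse to a ball of radius $Ra^{-T}$. These balls cover the unit ball, so $(a^T/R)^n\le\exp(3\sqrt{UnT})$. Letting $T\to\infty$ gives $n\ln a\le6(\bar m+1)\sqrt n$.

For the converse, give all sensors the constant threshold $\delta=1/(2a\sqrt n)$, and let $v_k=-a\hat y_k$. Then $|x^i_{k+1}|\le a\delta+|w^i_k|$, and Fact A applies with $\Gamma=1$. By (\ref{eq:between}), also $|\hat y^i_k|\le a\delta+1$. Hence $|m^i_k|\le2(a\delta+1)/\delta\le6a\sqrt n$.\qed

\textbf{Proof of Lemma \ref{lem:cube}}
Put $\epsilon:=1/(2(T+1))$, $\Lambda:=\lfloor5(T+1)^2R\rfloor$ and $P:=7N\Lambda^T$. For $0\le j,t\le T$ define
\begin{equation*}
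s_{j,t}:=(P^j\Lambda^{T-t})^2,\qquad\ell_{j,t}:=\epsilon/\sqrt{s_{j,t}},
\end{equation*}
and $I_j:=[\ell_{j,0}/(2N),\,3\ell_{j,T}]$. Since $P>6N\Lambda^T$, the interval $I_{j+1}$ lies strictly below $I_j$.

Sort the sensors by increasing weight. In this order, form groups $0,\dots,T$, where group $j$ has $s_{j,0}$ members. This is possible because $\sum_js_{j,0}\le2P^{2T}\Lambda^{2T}\le n$. Say that group $j$ is \emph{hit} at time $t$ if $d^i_t\in I_j$ for one of its members. In that case every member $i'$ of a later group $j'$ has $d^{i'}_t\ge d^i_t>\max I_{j'}$. So at most one group is hit at each time.

We construct boxes $\mathcal{B}_0\supseteq\dots\supseteq\mathcal{B}_T$ in $\mathbb{R}^n$ such that all pulses in $\mathcal{B}_t$ give the same packets up to time $t$. In $\mathcal{B}_t$, a group $j$ that has not yet been hit has exactly $s_{j,t}$ \emph{free} coordinates, each ranging over $[\ell_{j,t},2\ell_{j,T}]$. All other coordinates are fixed. In $\mathcal{B}_0$ all members of all groups are free, and the remaining coordinates are $0$. Whenever a coordinate of group $j$ is fixed at step $t$, it will get the value $\ell_{j,t-1}$.

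Under this rule, the coordinates of one group that are fixed at one step contribute at most $s_{j,t-1}\ell_{j,t-1}^2=\epsilon^2$ to $|\xi|^2$. The free coordinates of a group contribute at most $4\epsilon^2$ if they do not exceed $2\ell_{j,t}$. As $(T+1)(T+4)\epsilon^2\le1$, the unit ball contains the lowest corner of every $\mathcal{B}_t$, and the whole of $\mathcal{B}_T$.

Suppose that $\mathcal{B}_{t-1}$ has been built, $1\le t\le T$. The vectors $g_t$ and $d_t$ are constant on it, so we may evaluate them at its lowest corner $\xi$, where the pulse bound applies. By (\ref{eq:between}), $|\hat y_{t-1}|^2\le\sum_{s=1}^{t-1}|x_s|^2\le(T-1)R^2$. Therefore
\begin{equation}\label{eq:g}
|g_t|\le|\xi|+|x_t|+|\hat y_{t-1}|\le(T+1)R.
\end{equation}
If a group is hit at time $t$, fix all its free coordinates. Now let $j$ be a group that has not been hit up to and including time $t$. By (\ref{eq:g}), the number of indices with $|g^i_t|\ge\ell_{j,t}/2$ is at most
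\begin{equation*}
\big(4(T+1)^2R\big)^2s_{j,t}\le(\Lambda-1)^2s_{j,t}\le s_{j,t-1}-s_{j,t}.
\end{equation*}
We can thus select $s_{j,t}$ free coordinates with $|g^i_t|<\ell_{j,t}/2$. Keep them free, with the range $[\ell_{j,t},2\ell_{j,T}]$, and fix the others. For a selected coordinate we have $d^i_t\notin I_j$, which leaves two cases.
\begin{itemize}
\item If $d^i_t<\ell_{j,0}/(2N)$, all levels are smaller than $\ell_{j,t}/2+\ell_{j,0}/2\le\ell_{j,t}$.
\item If $d^i_t>3\ell_{j,T}$, each level is negative or exceeds $2\ell_{j,T}$.
\end{itemize}
In both cases the new range contains no level. By Fact B, $m_t$ is constant on the resulting box $\mathcal{B}_t$.

After $T$ steps, one of the $T+1$ groups has never been hit. Moving its free coordinates from $\ell_{j,T}$ to $2\ell_{j,T}$ gives two pulses in $\mathcal{B}_T$ at distance $\epsilon$. Now (\ref{eq:two}) proves the lemma.

For $p$ arbitrary levels $g^i_t+\lambda_ld^i_t$, use $pT+1$ groups, $\epsilon=1/(2(pT+1))$, $\Lambda=\lfloor5(T+1)(pT+1)R\rfloor$, and $N=1$ in $P$ and $I_j$. Call group $j$ hit if $|\lambda_l|d^i_t\in I_j$ for some $l$ and some member $i$. Each $l$ hits at most one group at each time, and the construction is unchanged. It gives $2R\ge a^T\epsilon$ whenever $n\ge2P^{2pT}\Lambda^{2T}$. Taking the least $T$ with $a^T\epsilon>2R$ bounds $\ln n$ by a multiple of $\ln^3(2R)$ that depends only on $a$ and $p$.\qed

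\textbf{Proof of Lemma \ref{lem:power}}
Sort the sensors by increasing weight, and form groups $j=0,\dots,T$ of sizes $P^{2j}$ in this order. Put $\ell_{j,t}:=\beta^tP^{-j}/\sqrt{T+1}$. In the box $\mathcal{B}_0$, the coordinates of group $j$ range over $[0,\ell_{j,0}]$ and the remaining ones are $0$. This box lies in the unit ball. Say that group $j$ is hit at time $t$ if one of its members has
\begin{equation*}
(1-2\beta)\ell_{j,t-1}/(2N)\le d^i_t\le\ell_{j,t-1}.
\end{equation*}
By the choice of $P$, these ranges are disjoint and move down as $j$ increases. As before, at most one group is hit at each time.

We again build nested boxes $\mathcal{B}_t$ on which the packets up to time $t$ are constant. When a group is hit, its coordinates are fixed anywhere in their ranges. In a group $j$ not hit up to time $t$, each coordinate ranges in $\mathcal{B}_{t-1}$ over a closed interval of length $\ell_{j,t-1}$. If $d^i_t>\ell_{j,t-1}$, this interval contains at most one level. Otherwise all levels lie in an interval of length $2Nd^i_t<(1-2\beta)\ell_{j,t-1}$. In both cases some closed subinterval of length $\ell_{j,t}$ contains no level, and we take it as the range in $\mathcal{B}_t$.

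One group is never hit, so $\mathcal{B}_T$ contains two pulses at distance $\beta^T/\sqrt{T+1}$. Apply (\ref{eq:two}).\qed

\textbf{Proof of Lemma \ref{lem:sweep}}
Consider one loop, and let $V_k:=|x_k-\hat y_{k-1}|+|\hat y_{k-1}|\ge|x_k|$. By (\ref{eq:between}), $|x_k-\hat y_k|+|\hat y_k|\le V_k$. Since $x_{k+1}=a(x_k-\hat y_k)+w_k$,
\begin{equation}\label{eq:growth}
V_{k+1}\le\bar aV_k+|w_k|.
\end{equation}
Suppose that the threshold is $D$ at times $k$ and $k+1$, and that $|w_k|,|w_{k+1}|\le\omega\le ND/3$. Then
\begin{equation}\label{eq:pair}
V_k\le\frac{ND}{3a}\ \Longrightarrow\ V_{k+2}\le8a\max\{D,\omega\}.
\end{equation}
Indeed, $V_k,V_{k+1}\le ND$ by (\ref{eq:growth}), so neither packet is clipped. Hence $|x_{k+1}|,|x_{k+2}|\le aD+\omega$ and $|\hat y_{k+1}|\le(a+1)D+\omega$. It remains to use $V_{k+2}\le|x_{k+2}|+2|\hat y_{k+1}|$.

Put $G:=9a\bar a^{2J}$. Then $G\le ND_0/(3a)$, and (\ref{eq:sweep}) gives
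\begin{equation*}
GD_{J-1}=9a\bar a^4(N_0/N)^{J-1}\le1/(2\sqrt n).
\end{equation*}
For $\omega\in[D_{J-1},1]$, let $j(\omega)\ge1$ be the first index with $D_j\le\omega$. Suppose that a sweep starts with $V\le G$, and that $|w|\le\omega$ until the end of its pair of samples number $j(\omega)$. We have $8aD_{j-1}=ND_j/(3a)$ and $D_{j-1}\le ND_j/3$. So (\ref{eq:pair}) applies in turn to the pairs $0,\dots,j(\omega)$, after which $V\le8a\omega$. By (\ref{eq:growth}), $V\le G\omega$ during the next $2J$ samples, as long as $|w|\le\omega$. Taking $\omega=1$ shows by induction that every sweep starts with $V\le G$.

Now fix $k$, and let $\omega$ be the largest of $D_{J-1}$ and $|w_{k-1}|,\dots,|w_{k-4J}|$, with $w=0$ at negative times. If no pair number $j(\omega)$ has ended by time $k$, then $k<2J$, and (\ref{eq:growth}) gives $V_k\le G\omega$. Otherwise the last such pair ended after $k-2J$, in a sweep that started after $k-4J$, and again $V_k\le G\omega$. Thus
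\begin{equation*}
|x_k|\le\frac1{2\sqrt n}+G\sum_{j=1}^{4J}|w_{k-j}|,
\end{equation*}
and Fact A applies with $\Gamma=4JG$.\qed

\textbf{Proof of Lemma \ref{lem:search}}
Define $M:=La^L2^{T+1}$, $H:=63KMa^L$, $\bar\nu:=a/(a-1)$ and $\delta_0:=1/(2H\sqrt n)$. Choose the least $T\ge1$ such that
\begin{equation}\label{eq:range}
H\bar\nu\le2^K\delta_0.
\end{equation}
Since $L=O(T)$, we have $H\le e^{CT}$. As $K=T^3$, such a $T$ exists and $T=O((\ln n)^{1/3})$.

Consider one loop. Let $\xi_r$ be the state at the start of frame $r$, and $Y_r$ the value of $|\hat y|$ just before that frame. Let $\omega_r$ be the maximum of $|w|$ in the frame, and put $\nu_r:=\delta_0+\omega_r/(a-1)\le\bar\nu$. Then $|e_t|\le\nu_r$ for $1\le t\le L$.

\emph{The state at the frame boundaries.} Assume that $|\xi_r|\le6a^L\bar\nu$, as is true for $r=0$, and omit the index $r$. By (\ref{eq:range}), $|\xi|+\nu<2^K\delta_0$, so the largest size test produces no packet. The test at $2^{T^2}\ell$ is therefore among those made, and it produces none either. Hence
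\begin{equation*}
\ell\le|\xi|+\nu,\qquad|\xi|\le2^{T^2}\ell+\nu.
\end{equation*}
Suppose that stage 3 stops at $j$, and put $\sigma_0:=\ell$. Then $\sigma_{j-1}\le|\xi|+\nu$, because either $j=1$ or the stage did not stop at $j-1$. Also $|\xi|\le\sigma_j+\nu$, by the two answers if $j<T$ and by the last display if $j=T$. Thus
\begin{equation}\label{eq:bracket}
|\xi|\le B+\nu,\qquad B\le2^T(|\xi|+\nu).
\end{equation}
Each bisection keeps $\xi$ within distance $\nu$ of the current interval, so $|\xi-\hat\xi|\le2^{-S}B+\nu$. The choice of $S$ gives $a^L2^{T-S}\le\frac12$. Consequently
\begin{equation}\label{eq:xi}
|\xi_{r+1}|\le\tfrac12|\xi_r|+3a^L\nu_r.
\end{equation}
In particular $|\xi_{r+1}|\le6a^L\bar\nu$, so (\ref{eq:bracket}) and (\ref{eq:xi}) hold in every frame.

\emph{The state inside a frame.} Put $u_r:=M(|\xi_r|+\nu_r)$, so that $2\delta_0\le u_r\le H\bar\nu/(9K)$. All queries have $|c_t|\le B+\delta_0$. By (\ref{eq:query}) and (\ref{eq:bracket}),
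\begin{equation}\label{eq:moves}
2|\xi_r|+\sum_{t=1}^{L-1}|x_t-\hat y_{t-1}|\le u_r.
\end{equation}
By (\ref{eq:between}), $|\hat y_0|\le\max\{Y_r,|\xi_r|\}$, and $\hat y$ moves by at most $|x_t-\hat y_{t-1}|$ at sample $t$. Hence, for $0\le t<L$,
\begin{equation}\label{eq:peak}
|x_t|\le Y_r+u_r,\qquad Y_{r+1}\le Y_r+u_r.
\end{equation}

\emph{The stored value.} Let $D$ be the threshold in stage 1. Either $\hat y_{-1}$ is within $D$ of $\xi_r$, or it moves towards $\xi_r$ by at least $D$. So $|\hat y_0|\le\max\{D,Y_r-D\}+2|\xi_r|$, and (\ref{eq:moves}) gives
\begin{equation}\label{eq:reset}
Y_{r+1}\le\max\{D,Y_r-D\}+u_r.
\end{equation}
We claim that, with $U_r:=u_r+\dots+u_{r+K-1}$,
\begin{equation}\label{eq:Y}
Y_r\le\tfrac89H\bar\nu,\qquad Y_{r+K}\le\tfrac34Y_r+2U_r.
\end{equation}
For $r<K$, the first inequality follows from $Y_r\le\sum_{j<r}u_j$. Suppose that it holds for some $r$, and let $\bar Y:=Y_r+U_r$. By (\ref{eq:range}), $2\delta_0\le\bar Y\le2^K\delta_0$. So one of the frames $j=r,\dots,r+K-1$ has its stage 1 threshold in $]\bar Y/4,\bar Y/2]$. For this frame, $Y_j\le\bar Y$ by (\ref{eq:peak}), and $Y_{j+1}\le\frac34\bar Y+u_j$ by (\ref{eq:reset}). Using (\ref{eq:peak}) again, $Y_{r+K}\le\frac34\bar Y+U_r$. This gives the second inequality for $r$, and hence the first for $r+K$. The claim follows by induction.

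\emph{The gain.} Iterating (\ref{eq:xi}) bounds $(u_r)$ by the convolution of $(\nu_r)$ with a nonnegative kernel of sum at most $7Ma^L$. Iterating (\ref{eq:Y}) bounds $(Y_r)$ by the convolution of $(u_r)$ with a nonnegative kernel of sum $8K$. By (\ref{eq:peak}), there is thus a kernel $f\ge0$ of sum at most $H$ such that, throughout frame $r$,
\begin{equation*}
|x|\le(f*\nu)_r\le\frac1{2\sqrt n}+\frac{(f*\omega)_r}{a-1}.
\end{equation*}
Since $\|f*\omega\|\le H\|w\|$ and a frame has $L$ samples, Fact A applies with $\Gamma=\sqrt LH/(a-1)\le e^{CT}$.\qed

\textbf{Proof of Theorem \ref{thm:main}}
Take an implementation with finite gain $\gamma$. Put $R:=\max\{1,\gamma\}$ and $\rho:=\ln(2+\gamma)\ge\ln2$. The least $T\ge1$ with $a^T>4(T+1)R$ satisfies $T\le C\rho$. For this $T$ the hypothesis of Lemma \ref{lem:cube} must fail, so
\begin{equation*}
\ln n\le C(b\rho+\rho^3).
\end{equation*}
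This is the lower bound in (\ref{eq:main1}), for every $a>1$. For $a>2$, let $\beta$ be the midpoint of $]1/a,1/2[$. The least $T\ge1$ with $(a\beta)^T>2R\sqrt{T+1}$ also satisfies $T\le C\rho$. Lemma \ref{lem:power} gives $n<2P^{2T}$, so $\ln n\le Cb\rho$. This is the lower bound in (\ref{eq:main2}).

If $N\ge2N_0$, then $\ln(N/N_0)\asymp b$, and Lemma \ref{lem:sweep} gives $\ln(2+\gamma^*)\le C(1+(\ln n)/b)$. For $a>2$ we have $2N_0=48a^6$, which completes (\ref{eq:main2}). For $a<2$ and $N\ge2N_0$, take the better of Lemmas \ref{lem:sweep} and \ref{lem:search}. For $a<2$ and $N<2N_0$, the minimum in (\ref{eq:main1}) has the order $(\ln n)^{1/3}$, and Lemma \ref{lem:search} suffices.\qed

\textbf{Proof of Proposition \ref{prop:local}}
We modify the search mechanism, taking $K:=2^T$ and keeping stage 1. Size tests can now differ between loops. Replace stages 2 and 3 by a binary search on the exponent that maintains integers $j<j'$ with
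\begin{equation*}
2^j\delta_0\le|\xi|+\nu,\qquad|\xi|\le2^{j'}\delta_0+\nu.
\end{equation*}
Start from $(j,j')=(0,K)$ and make a size test at $2^{(j+j')/2}\delta_0$. The midpoint replaces $j$ if a packet is sent, and $j'$ otherwise. After $T$ tests $j'=j+1$, and $B:=2^{j'}\delta_0$ satisfies (\ref{eq:bracket}).

In stage 4, divide the current interval into $p:=\lfloor a\rfloor+1$ equal parts instead of two. To do so, let $c_t$ be its left end, and let the threshold be $a^t/p$ times its length. Since $N\ge p-1$, the packet identifies a part nearest to $\xi+e_t$, and $\xi$ stays within $\nu$ of that part. As $p>a$, there is $S=O(T)$ with $a^L2^Tp^{-S}\le\frac12$, where now $L:=1+T+S$.

Then (\ref{eq:xi}) holds and $|c_t|\le B$, so the rest of the proof of Lemma \ref{lem:search} is unchanged. We still have $H\le e^{CT}$. With $K=2^T$, condition (\ref{eq:range}) is met for some $T=O(\ln\ln2n)$, and the gain is at most $e^{CT}$.\qed

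\end{document}
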